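# Strong Solvability and Entrywise Backward Stable Linear Programming in Time Polynomial in the Floating-Point Length

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

Let the coefficients of a linear programming problem be floating-point numbers with exponents written in binary, and enclose each in an interval of relative radius $2^{-k}$. We give an algorithm that either finds exact primal and dual optimal solutions of one problem with coefficients in these intervals, or correctly reports that some such problem has no finite optimum. Its running time is polynomial in $k$ and in the floating-point length of the data, and no condition number enters. The algorithm is a deterministic reduction to approximating the values of discounted concurrent games, and the time bound rests on the recent polynomial algorithm for that task.

Die Koeffizienten eines linearen Programms seien Gleitkommazahlen, eingeschlossen in Intervalle vom relativen Radius $2^{-k}$. Unser Algorithmus findet entweder exakte primale und duale Optimallösungen eines Problems mit Koeffizienten aus diesen Intervallen oder stellt fest, dass ein solches Problem kein endliches Optimum hat. Die Laufzeit ist polynomial in $k$ und in der Gleitkommalänge der Daten. Dabei wird ein kürzlich gefundener polynomialer Algorithmus für stochastische Spiele benutzt.

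## 1. Introduction

Following Rohn [1], call the problem

$$\max\{c^Tx \mid Ax=b,\ x\ge 0\} \tag{1}$$

*strongly solvable* in intervals $A^I,b^I,c^I$ if every choice of coefficients from them yields a finite optimum. The notion was introduced as a guarantee that a computation will end with an optimal solution. We ask how long that computation takes when the intervals are those caused by rounding. Thus the entries of $A,b,c$ are *floating-point numbers* $a\cdot2^i$, with both integers written in binary, and

$$A^I=[A-\delta|A|,\,A+\delta|A|],\quad b^I=[b-\delta|b|,\,b+\delta|b|],\quad c^I=[c-\delta|c|,\,c+\delta|c|], \tag{2}$$

where $\delta=2^{-k}$, $k\ge1$.

Our main result is Theorem 4. In time polynomial in $k$ and in the floating-point length of the data, one can either find an exact primal-dual optimal pair of a single problem from (2), or establish that (1) is not strongly solvable in (2). This is backward stability in the entrywise sense of Oettli and Prager [2]: zeros stay zero, and every other coefficient may change by a relative amount $\delta$. The time bound uses a polynomial algorithm for games [3], stated as (G) below.

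The classical polynomial algorithms [4] measure a number by its full binary expansion, which is exponentially longer than its floating-point form. The recent strongly polynomial algorithm [5] counts exact arithmetic operations, but here a single exact sum can have exponentially many digits. Analyses based on the distance to ill-posedness [6], [7] are normwise, and a normwise error $2^{-k}$ can erase every small coefficient.

There is a reason for the difficulty. Linear programs with such coefficients encode mean payoff games [8], [9], which were only recently solved in polynomial time (see [10]). Conversely, replacing each sum by its largest term turns a linear system into a mean payoff game [11]. That replacement, however, changes the coefficients by factors as large as $n$, whereas we allow only $1\pm2^{-k}$.

Two things have to be done:

(a) to solve a system of floating-point inequalities up to a small relative error in each term,

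(b) to pass from such solutions, which belong to different perturbations of the primal and the dual problem, to an exact optimal pair of one problem.

They occupy Sections 2 and 3, respectively. In Section 3 we borrow two general ideas: fixing variables by means of a proximity bound, from Tardos [12], and splitting them at a gap in magnitudes, from Vavasis and Ye [13].

## 2. Feasibility

Logarithms are binary and $e$ denotes a vector of ones. The *precision* of a family of floating-point numbers is the greatest number of digits of a mantissa. Its *range* is the least integer $E\ge1$ such that all members are multiples of $2^{-E}$ of modulus at most $2^E$. The length of the family is polynomially related to the number of members, the precision and $\log E$.

Products and comparisons can be carried out exactly in polynomial time. Sums of nonnegative numbers and differences of two numbers can be rounded up or down, with relative error $2^{-k}$, in polynomial time.

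We use Cramer's rule in the following form. Suppose a linear program with nonnegative variables has at most $s$ rows and columns, and each coefficient is a sum of at most $s$ numbers of range $E$. Then every nonzero coordinate of a vertex, and the optimal value if finite and nonzero, has modulus between $2^{-\mathrm{poly}(s)E}$ and $2^{\mathrm{poly}(s)E}$.

For a power of two $\rho\le1$, let $\Gamma(W,\rho)$ be the set of floating-point numbers in $[2^{-W},2^W]$ of precision at most $1+\log(1/\rho)$. Neighbours in this set have ratio at most $1+\rho$, and bisection on it takes $O(\log W+\log(1/\rho))$ steps.

A *game* has finitely many states. In each state two players choose actions simultaneously from finite sets, and the pair of actions determines a rational reward for the maximizer and the next state. For a vector $u$ indexed by the states, let $T(u)$ assign to each state the value of the matrix game with entries "reward plus $u$ at the next state". The map $T$ is monotone and $T(u+te)=T(u)+te$. For $0<\sigma<1$, the contraction $u\mapsto T((1-\sigma)u)$ has a unique fixed point $v$, the value vector of the discounted game [14]. We need this case of the result of [3]:

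**(G)** *Given a game, $\sigma$ and a positive rational accuracy, all written in binary, a rational vector approximating $v$ to that accuracy in the maximum norm can be computed in polynomial time.*

Each algorithm below is deterministic and performs polynomially many bit operations and calls to (G). Thus "polynomial time" depends on [3] only through these calls.

**Theorem 1:** *Let $P,N$ be nonnegative floating-point $r$ by $n$ matrices and let $\eta=2^{-k}$. In time polynomial in $k$ and in the length of the data, with at most $rn+1$ calls to* (G), *one can establish one of the following assertions:*

(*i*) *$(1+\eta)Px\ge Nx$ has a positive solution,*

(*ii*) *$Px\ge Nx$ has no positive solution.*

The idea is as follows. If (i) fails, there is a Farkas vector $y$. We keep lists of guesses for the orders of magnitude of its entries. A game yields a scaling of the variables that no combination of the guesses can refute, and such a scaling necessarily reveals a new correct guess.

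*Proof:* Let $\varepsilon$ be the largest power of two not exceeding $\eta/(512r^2n)$. For $a>0$, let $\langle a\rangle$ be the least power of two that is at least $a$. Put $B_{il}=\max(P_{il},N_{il})$. By Cramer's rule, choose an integer $W$ of polynomial length such that $Px\ge Nx$, if positively solvable, has a solution with all entries in $[1,2^W]$.

For each column $j$ and row $i$ we keep a finite set $\Lambda_{ji}$ of powers of two, initially empty. The algorithm works in rounds, and each round builds the following objects from the current sets.

*The auxiliary systems.* Fix $j$. For each column $l$ put

$$C_{jl}=\{\langle\lambda B_{il}\rangle \mid 1\le i\le r,\ B_{il}>0,\ \lambda\in\Lambda_{ji}\}.$$

The system $S_j$ has unknowns $\xi_{l\kappa}$ for $\kappa\in C_{jl}$, and $t_{i\lambda l}$ for $\lambda\in\Lambda_{ji}$ and $B_{il}>0$. One should think of $\xi_{l\kappa}$ as $\kappa x_l/x_j$.

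For $\kappa\in C_{jl}$ with $\kappa\ge\lambda B_{il}>0$, round $\lambda P_{il}/\kappa$ up and $\lambda N_{il}/\kappa$ down to multiples of $\varepsilon$, and call the difference $a_{i\lambda l\kappa}$. Then

$$|a_{i\lambda l\kappa}|\le1,\qquad 0\le a_{i\lambda l\kappa}-\lambda(P_{il}-N_{il})/\kappa\le2\varepsilon. \tag{3}$$

The system $S_j$ consists of the trivial inequality $0\ge0$ and of

$$
\begin{aligned}
&a_{i\lambda l\kappa}\,\xi_{l\kappa}\ge t_{i\lambda l} &&\text{whenever } a_{i\lambda l\kappa} \text{ is defined},\\
&\textstyle\sum_l t_{i\lambda l}\ge-n\varepsilon &&\text{for all } i \text{ and } \lambda\in\Lambda_{ji},\\
&\xi_{l\kappa}\ge0 &&\text{for all } l \text{ and } \kappa\in C_{jl},\\
&\xi_{j\kappa}\ge1/(2r) &&\text{for } \kappa\in C_{jj} \text{ with } \kappa\ge1/(2r).
\end{aligned}
$$

Its coefficients are ordinary short rationals. Hence there is an integer $Z\ge1$, of length polynomial in the sizes of these systems, with this property: if $S_j$ is solvable with some of the $\xi_{l\kappa}$ set to zero, it has such a solution of $\ell_1$-norm at most $Z$.

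*The game.* The states are the columns $j$ and the triples $(j,l,\kappa)$ with $\kappa\in C_{jl}$.

In state $j$ the maximizer chooses a vector $(\xi,t)$ that is zero or $\pm Z$ times a unit vector. The minimizer has two kinds of actions.

- He may choose an inequality of $S_j$. The reward is its slack at $(\xi,t)$, and the play stays in $j$.
- He may choose a pair $(l,\kappa)$. The reward is $-\xi_{l\kappa}/Z$, and the play moves to $(j,l,\kappa)$.

In state $(j,l,\kappa)$ the maximizer alone moves, either to $j$ with reward $0$ or to $l$ with reward $\log(2\kappa/\varepsilon)$. Since the rewards in state $j$ are affine in $(\xi,t)$,

$$
\begin{aligned}
T(u)_j&=\max_{\|(\xi,t)\|_1\le Z}\ \min\Big\{u_j+\text{least slack in } S_j,\ \min_{l,\kappa}\big(u_{jl\kappa}-\xi_{l\kappa}/Z\big)\Big\},\\
T(u)_{jl\kappa}&=\max\{u_j,\ u_l+\log(2\kappa/\varepsilon)\}.
\end{aligned} \tag{4}
$$

*A round.* Let $U$ be $W+2$ plus the largest of the numbers $|\log(2\kappa/\varepsilon)|$, if there are any. Put $\sigma=\varepsilon/(8ZU)$ and compute by (G) a vector $u$ with $\|u-v\|_\infty\le\sigma U$. If some entry of $u$ is less than $-U-1$, stop and assert (ii).

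Otherwise put $\nu_{ji}=\max_l N_{il}2^{\lfloor u_l\rfloor-\lfloor u_j\rfloor}$ for all $j,i$, and add to $\Lambda_{ji}$ every power of two $\lambda$ with

$$\varepsilon^2/(2n)\le\lambda\nu_{ji}\le4n. \tag{5}$$

This completes the round. After $rn+1$ completed rounds, assert (i).

*Correctness of the answer (ii).* Let $Px\ge Nx$ with all $x_l\in[1,2^W]$, and fix $j$. Put $\xi_{l\kappa}=\kappa x_l/x_j$ if this number is at least $\varepsilon$, and $\xi_{l\kappa}=0$ otherwise. Put

$$t_{i\lambda l}=\lambda(P_{il}-N_{il})x_l/x_j-\varepsilon .$$

This solves $S_j$. Indeed, the first group of inequalities follows from (3) when $\xi_{l\kappa}\ne0$, and from $t_{i\lambda l}\le\kappa x_l/x_j-\varepsilon<0$ otherwise. The other groups are immediate. Hence $S_j$ has a solution of norm at most $Z$ in which $\xi_{l\kappa}=0$ whenever $\kappa x_l/x_j<\varepsilon$.

Define $u^0_j=\log x_j$ and $u^0_{jl\kappa}=\max\{u^0_j,\,u^0_l+\log(2\kappa/\varepsilon)\}$. If $\kappa x_l/x_j\ge\varepsilon$, then $u^0_{jl\kappa}\ge u^0_j+1$. So (4) gives $u^0\le T(u^0)$.

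The entries of $u^0$ lie in $[0,U]$. Therefore $w=u^0-Ue$ is nonpositive and satisfies $w\le T(w)\le T((1-\sigma)w)$. Iterating the monotone contraction gives $v\ge w\ge-Ue$. As $\sigma U\le1$, the algorithm does not assert (ii).

*Correctness of the answer (i).* Suppose that (i) is false. By the Farkas theorem there is $y\ge0$ with

$$\pi:=N^Ty\ge(1+\eta)P^Ty,\qquad \pi\ne0. \tag{6}$$

Call a pair $(j,i)$ *known* if $\pi_j>0$, $y_i>0$ and $\langle y_i/\pi_j\rangle\in\Lambda_{ji}$. We show that every completed round makes a new pair known. It follows that $rn+1$ rounds cannot be completed.

In a completed round $v\ge-2Ue$, so $(1-\sigma)v\le u+3\sigma Ue$. Hence

$$u\le v+\sigma Ue\le T(u)+4\sigma Ue=T(u)+\frac{\varepsilon}{2Z}\,e. \tag{7}$$

Put $x_l=2^{u_l}$ and choose $j$ maximizing $\pi_jx_j$. Rescale $x$ and $y$ so that $x_j=\pi_j=1$. Then $\pi_lx_l\le1$ for all $l$. By (4) and (7), there is a vector $(\xi,t)$ that violates no inequality of $S_j$ by more than $\varepsilon$ and satisfies

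$$\xi_{l\kappa}\le\varepsilon\quad\text{whenever }\kappa x_l\le\varepsilon/2. \tag{8}$$

Let $I=\{i\mid y_i(Nx)_i\ge\varepsilon^2\}$, and put $\lambda_i=\langle y_i\rangle$ for $i\in I$. We have $y_i(Nx)_i\le\pi^Tx\le n$ and $\nu_{ji}/2\le(Nx)_i\le2n\nu_{ji}$. So $\lambda_i$ satisfies (5), and all pairs $(j,i)$ with $i\in I$ are known after the round. Assume, for a contradiction, that all of them were known before it.

Consider the columns $l$ such that $B_{il}>0$ for some $i\in I$. For each, let $\kappa_l$ be the largest of the corresponding numbers $\langle\lambda_iB_{il}\rangle$. Then $\kappa_l\in C_{jl}$, and $\kappa_l\le4\pi_l$ by (6). Write $\xi_l=\xi_{l\kappa_l}$.

For $i\in I$, the first two groups of $S_j$ give $\sum_l a_{i\lambda_il\kappa_l}\xi_l\ge-3n\varepsilon$, where the coefficient is read as zero if $B_{il}=0$. Multiplying by $y_i/\lambda_i\le1$ and adding, we obtain

$$\sum_l\beta_l\xi_l\ge-3rn\varepsilon,\qquad\text{where }\ \beta_l=\sum_{i\in I}\frac{y_i}{\lambda_i}\,a_{i\lambda_il\kappa_l},\quad|\beta_l|\le r. \tag{9}$$

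For $i\notin I$ we have $y_iN_{il}<\varepsilon^2/x_l$. Hence (3) and (6) yield

$$\beta_l\le\frac1{\kappa_l}\Big(\frac{\pi_l}{1+\eta}-\pi_l+\frac{r\varepsilon^2}{x_l}\Big)+2r\varepsilon\le-\frac\eta8+\frac{r\varepsilon^2}{\kappa_lx_l}+2r\varepsilon.$$

If $\kappa_lx_l>\varepsilon/2$, then $\beta_l\le-\eta/16$ and $\xi_l\ge-\varepsilon$. Otherwise $|\xi_l|\le\varepsilon$ by (8). In both cases $\beta_l\xi_l\le r\varepsilon$.

Finally, $\sum_{i\in I}y_iN_{ij}\ge1-r\varepsilon^2\ge1/2$. So $j$ is among the columns considered, and $\kappa_j\ge1/(2r)$. Thus $\beta_j\le-\eta/16$ and $\xi_j\ge1/(2r)-\varepsilon\ge1/(4r)$. Consequently

$$\sum_l\beta_l\xi_l\le-\frac{\eta}{64r}+rn\varepsilon<-3rn\varepsilon,$$

which contradicts (9).

*Running time.* A round adds $O(\log(n/\varepsilon))$ members to each $\Lambda_{ji}$. So the number of states, the systems $S_j$ and $\log Z$ stay polynomially bounded. The action $0\ge0$ gives $v_j\le(1-\sigma)v_j$, that is, $v_j\le0$. Hence $-U-1\le u_j\le1$ in a completed round. If $E$ is the range of $P,N$, then by (5) the number $U$ grows by $O(W+E+\log(n/\varepsilon))$ per round. All numbers therefore keep polynomial length, Q.E.D.

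**Note:** Some algorithm for games is implicit in any proof of Theorem 1, by the encoding of [8], [9]. Take a mean payoff game with $n$ vertices, no parallel arcs and integer weights $w_{ij}$, and let $t>(2n)^n$ be a power of two. Require $x_i\le\sum_jt^{w_{ij}}x_j$ at each vertex of the maximizer, and $x_i\le t^{w_{ij}}x_j$ on each arc of the minimizer. If the maximizer can secure a nonnegative mean payoff from every vertex, the usual potential $u$ (see [11]) gives the solution $x_i=t^{u_i}$. Conversely, under (i) she can keep one arc at each of her vertices so that $x_i\le2n\,t^{w_{ij}}x_j$ on all remaining arcs. Then no remaining cycle is negative.

By a *system* we now mean finitely many inequalities, each stating that a sum of terms is nonnegative. A term is a floating-point constant or a floating-point multiple of a variable, and like terms need not be combined. A vector satisfies the system *up to $\eta$* if each sum is at least $-\eta$ times the sum of the moduli of its terms.

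**Theorem 2:** *Let a system have range $E$ and at most $s$ terms, inequalities and variables, and let $\eta=2^{-k}$. In time polynomial in $k$ and in the length of the data, one can either establish that it has no nonnegative solution, or find a nonnegative floating-point vector satisfying it up to $\eta$. This vector has precision $k+O(1)$ and range at most $\mathrm{poly}(s)(E+k)$.*

*Proof:* Let the variables be $x_1,\dots,x_n$, and multiply the constant terms by $x_0=1$. Collecting the positive and the negative terms separately, write the system as $P^0x\ge N^0x$ with $P^0,N^0\ge0$. Put $\eta_1=\eta/8$, let $D$ be the least power of two with $D\ge2^{2E+1}s/\eta_1$, and put $\omega=D^{-n-1}$.

Add $\omega$ to every entry of column $0$ of $P^0$ and round the result up to a floating-point matrix $P$. Round $N^0$ down to $N$. Both roundings are made within the factor $1+\eta_1$.

If the given system has a nonnegative solution, take a vertex solution and add $\omega/(s2^E)$ to $x_1,\dots,x_n$. For a computable $W\le\mathrm{poly}(s)(E+k)$, this gives a positive solution of

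$$Px\ge Nx,\qquad x_j\ge2^{-W}x_0,\qquad2^Wx_0\ge x_j\quad(j=1,\dots,n). \tag{10}$$

Apply Theorem 1 to (10), with a tolerance $\eta_2$ specified below. If the answer is (ii), the given system is unsolvable. Otherwise multiply all left-hand sides by $1+\eta_2$. The resulting system is positively solvable.

We keep this property while locating each $x_j/x_0$ by bisection in $\Gamma(W,\eta_1)$. To test a point $g$, append $gx_0\ge x_j$ and apply Theorem 1. After the answer (i), keep the inequality and multiply all left-hand sides by $1+\eta_2$. After the answer (ii), replace it by $x_j\ge gx_0$. The number of tests has a polynomial bound independent of $\eta_2$. So we can choose $\eta_2$, with polynomially many digits, so that the product of all the factors is at most $1+\eta_1$.

Let $g_j$ be the lower end of the last interval for $x_j/x_0$, and put $g_0=1$. There is a vector $x^*$ with

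$$(1+\eta_1)Px^*\ge Nx^*,\qquad g/(1+\eta_1)\le x^*\le(1+\eta_1)^2g .$$

Taking the two roundings into account, we get

$$N^0g\le(1+\eta_1)^6(P^0g+\omega e).$$

For some $\tau\in\{1,D^{-1},\dots,D^{-n}\}$, no $g_j$ lies in $(\tau/D,\tau)$. Obtain $x$ from $g$ by replacing all entries not exceeding $\tau/D$ by zero. Then $x_0=1$.

A row with $(N^0x)_i=0$ is satisfied by $x$. In any other row $(N^0x)_i\ge2^{-E}\tau$, so that

$$(P^0g)_i+\omega\le(P^0x)_i+(s2^E+1)\tau/D\le(P^0x)_i+\eta_1(N^0x)_i.$$

Hence $(P^0x)_i\ge(1-7\eta_1)(N^0x)_i$, and $x$ satisfies the system up to $\eta$, Q.E.D.

## 3. Solvability

Applying Theorem 2 to the optimality conditions is not enough. It perturbs the two copies of the matrix independently, and a small relative duality gap says nothing about variables that contribute little to the objective. We remove both defects, first for problems with inequality constraints.

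Let the index set $R$ be the disjoint union of $X$ and $Y$. Let $M$ be a skew-symmetric $R$ by $R$ matrix that vanishes on $X\times X$ and on $Y\times Y$. Let $Q$ be a matrix with rows indexed by $R$ and at least one column, and put $h=|Q|e$. We say that $z$ *solves* $(M,Q)$ if

$$z\ge0,\qquad w:=Mz+Qe\ge0,\qquad z^Tw=0.$$

With $q=Qe$, the rows in $Y$ are the constraints of the primal problem of maximizing $-q_X^Tz_X$. The rows in $X$ are the constraints of its dual, which minimizes $q_Y^Tz_Y$. Since $z^Tw=q^Tz$, the solutions are exactly the optimal pairs.

We call $z$ a *$\Delta$-solution* if it solves some $(M',Q')$ with $M'$ skew-symmetric, $|M'-M|\le\Delta|M|$ and $|Q'-Q|\le\Delta|Q|$.

**Theorem 3:** *Let $M,Q$ be floating-point matrices as above. Let $\alpha,\mu$ be powers of two with $\mu\le\alpha/2$ and $\Delta:=(1+3\alpha)^{|R|}-1\le1$. Suppose that some $\bar z\ge0$ satisfies $M\bar z+Qe\ge\mu|M|\bar z$. Then a floating-point $\Delta$-solution $z$ with*

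$$h^Tz\le(16/\alpha)\,h^T\bar z$$

*can be found in time polynomial in $\log(1/\mu)$ and in the length of the data.*

*Proof:* Let $s$ be the least power of two exceeding the number of entries of $(M,Q)$. Put $\gamma=\alpha^2/(128s)$ and $\rho=\gamma^s$. We use induction on $|R|$, keeping $\alpha,s,\gamma,\rho$ fixed. The case $R=\emptyset$ is trivial. For $R\neq\emptyset$, note that $\alpha+\mu\le1/2$.

*Step 1: a stretch on which the optimal value is stable.* Let $J$ be the diagonal matrix with entries $1$ on $Y$ and $-1$ on $X$. For $|\theta|\le\mu$ put

$$M_\theta=M+\theta J|M|,\qquad Q_\theta=Q+\alpha|Q|+\theta J|Q|,\qquad q_\theta=Q_\theta e.$$

The matrix $M_\theta$ is skew-symmetric, and each entry of $(M_\theta,Q_\theta)$ is within a factor two of the original entry. Moreover,

$$M_\theta\bar z+q_\theta\ge(\alpha/2)h. \tag{11}$$

So the primal and dual problems of $(M_\theta,Q_\theta)$ are feasible and have a common optimal value $p(\theta)$. Increasing $\theta$ loosens the primal constraints and increases the primal objective. Hence $p$ is nondecreasing.

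Let $\Gamma$ consist of $0$ and the numbers $\pm\Gamma(W,\rho)$, and put $\tau=\lceil\log|\Gamma|\rceil$. Choose $W$ so that $p(\theta)=0$ or $2^{-W}<|p(\theta)|<2^W$ whenever $\theta$ is a multiple of $\mu4^{-\tau}$. Since $\tau=O(\log W+\log(1/\rho))$, Cramer's rule permits

$$W\le\mathrm{poly}(s)\,(E+\log(1/(\mu\rho))),$$

where $E$ is the range of $(M,Q)$.

We maintain an interval $[\theta_1,\theta_2]$ of length $\ell$ and points $t_1,t_2\in\Gamma$ with

$$t_1\le p(\theta_1)\le p(\theta_2)\le t_2.$$

We start with $[-\mu,\mu]$, $t_1=-2^W$ and $t_2=2^W$. Let $\theta$ be the midpoint of the interval and $t$ a median of the points of $\Gamma$ strictly between $t_1$ and $t_2$. Apply Theorem 2, with $\eta=\ell/32$, to the primal constraints at $\theta$ together with the inequality "objective $\ge t$". Here and below, every matrix entry forms its own term.

If the system is reported unsolvable, then $p(\theta)<t$. We continue with $[\theta-\ell/4,\theta]$ and $t_2=t$.

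Otherwise we obtain a vector $x$ that is primal feasible at $\theta+2\eta$. Let $f$ be its objective value at $\theta$, and put $H=h_X^Tx$. Then $|f|\le2H$ and $t-f\le\eta(2H+|t|)$, which together give $t-f\le8\eta H=\ell H/4$. Thus $p(\theta+\ell/4)\ge t$. We continue with $[\theta+\ell/4,\theta_2]$ and $t_1=t$.

After at most $\tau$ steps, $t_1$ and $t_2$ are neighbours. If one of them is zero, then $p(\theta_1)=p(\theta_2)=0$ by the choice of $W$. So in every case

$$p(\theta_2)-p(\theta_1)\le\rho\,|p(\theta_1)|.$$

From now on $\theta$ and $\ell$ denote the midpoint and the length of the last interval.

*Step 2: a nearly optimal pair with slack.* A primal optimal solution at $\theta_1$ and a dual optimal solution at $\theta_2$ together satisfy

$$M_\theta z+q_\theta-(\ell/2)(|M|z+h)\ge0,\qquad2\rho\,h^Tz-q_\theta^Tz\ge0.$$

For the second inequality, note that $q_\theta^Tz\le p(\theta_2)-p(\theta_1)$ and $|p(\theta_1)|\le2h^Tz$. Apply Theorem 2 to this solvable system with $\eta=\min(\ell,\rho)/16$. We get $z^1\ge0$ with

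$$w^1:=M_\theta z^1+q_\theta\ge\mu'|M_\theta|z^1,\qquad(z^1)^Tw^1=q_\theta^Tz^1\le3\rho V, \tag{12}$$

where $\mu'=\ell/8$ and $V=h^Tz^1$. By (11) and skew-symmetry,

$$(\alpha/2)V\le(z^1)^T(M_\theta\bar z+q_\theta)+\bar z^Tw^1=q_\theta^T(z^1+\bar z)\le3\rho V+2h^T\bar z.$$

Hence $V\le(8/\alpha)h^T\bar z$. If $V=0$, then $z^1$ solves $(M_\theta,Q_\theta)$ and we return it. Assume that $V>0$.

*Step 3: fixing the dominant variables.* On the complete graph with vertex set $R\cup\{0\}$, give the edge $ij$ the weight $z^1_i|M_{ij}|z^1_j$ and the edge $i0$ the weight $z^1_i\max_l|Q_{il}|$. Let $F_0$ be the largest weight at the vertex $0$. Then $F_0\le V\le sF_0$.

There are fewer than $s$ edges. So for some $F\in\{F_0,\gamma F_0,\dots,\gamma^{s-1}F_0\}$, no weight lies in $[\gamma F,F)$. Let $I\subseteq R$ be the set of vertices joined to $0$ by a path of edges of weight at least $F$, and put $K=R\setminus I$. Then $I\ne\emptyset$ and $z^1_I>0$, and every edge from $I\cup\{0\}$ to $K$ has weight less than $\gamma F$.

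Fix $z_I=z^1_I$ and form the smaller problem

$$\hat M=(M_\theta)_{KK},\qquad\hat Q=\big((Q_\theta)_K,\ (M_\theta)_{KI}\,\mathrm{diag}(z_I)\big),\qquad\hat h=|\hat Q|e.$$

It has fewer than $s$ entries. By (12), the vector $z^1_K$ satisfies the hypothesis for it with $\mu'$ in place of $\mu$. Also $\hat h^Tz^1_K\le2s\gamma F$. By induction we find $z_K$ solving some $(\hat M',\hat Q')$, with relative perturbation at most $(1+3\alpha)^{|K|}-1$, such that

$$\hat h^Tz_K\le32s\gamma F/\alpha. \tag{13}$$

We return $z=(z_I,z_K)$. The required bound holds, because

$$h^Tz\le V+2\hat h^Tz_K\le V+F\le2V\le(16/\alpha)h^T\bar z.$$

*Step 4: the perturbed problem.* Define $(M'',Q'')$ as follows. Its rows in $K$ are read off from $(\hat M',\hat Q')$, after dividing the added columns by the entries of $z_I$. The block $I\times K$ is determined by skew-symmetry. The remaining entries are those of $(M_\theta,Q_\theta)$.

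Put $w''=M''z+Q''e$. Then $w''_K\ge0$ and $z_K^Tw''_K=0$. For $i\in I$,

$$w''_i=w^1_i-(M_\theta)_{iK}z^1_K+M''_{iK}z_K.$$

Using (12), (13) and $\rho V\le s\gamma F$, we obtain

$$\sum_{i\in I}z_i|w''_i|\le3\rho V+\hat h^Tz^1_K+2\hat h^Tz_K\le69s\gamma F/\alpha\le\alpha F.$$

Take a spanning tree of $I\cup\{0\}$, rooted at $0$, whose edges have weight at least $F$. For $i\in I$, let $g_i$ be the sum of $z_lw''_l$ over $i$ and its descendants $l$. Then $|g_i|\le\alpha F$. Make one correction for each $i\in I$.

- If the parent of $i$ is $j\in I$, subtract $g_i/(z_iz_j)$ from $M''_{ij}$ and add it to $M''_{ji}$.
- If the parent is $0$, subtract $g_i/z_i$ from $Q''_{il}$, where $l$ maximizes $|Q_{il}|$.

The corrections change $z_iw''_i$ by $-g_i$ plus the sum of $g_l$ over the children $l$ of $i$, that is, by $-z_iw''_i$. So all rows in $I$ become tight, while the rows in $K$ are untouched. Hence $z$ solves the corrected problem.

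Each correction is at most $\alpha$ times the modulus of the original entry. Thus the entries taken from $(M_\theta,Q_\theta)$ have relative error at most $2\alpha+\mu\le\Delta$. The other entries have relative error at most $(1+\alpha+\mu)(1+3\alpha)^{|K|}-1\le\Delta$.

*Running time.* There are at most $|R|$ levels of recursion. By the size bound in Theorem 2, the quantity $E+\log(1/(\mu\rho))$ is multiplied by at most $\mathrm{poly}(s)$ at each level. So its logarithm, and with it $\tau$, stays polynomially bounded. At each level $\log(1/\mu)$ increases by $O(\tau)$, and the precision of the data increases by $O(\log(1/(\mu'\rho)))$. Hence all calls to Theorem 2 have polynomial size, Q.E.D.

**Theorem 4:** *Let $A,b,c$ be floating-point data, let $\delta=2^{-k}$ with $k\ge1$, and let $A^I,b^I,c^I$ be given by* (2). *In time polynomial in $k$ and in the floating-point length of the data, using* (G), *one can do one of the following:*

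(*i*) *find floating-point vectors $x,y$ for which there exist $A'\in A^I$, $b'\in b^I$, $c'\in c^I$ with*

$$A'x=b',\qquad x\ge0,\qquad A'^Ty\ge c',\qquad c'^Tx=b'^Ty,$$

(*ii*) *establish that* (1) *is not strongly solvable in $A^I,b^I,c^I$.*

*In particular,* (*i*) *is achieved for every strongly solvable problem.*

*Proof:* Let $A$ be $m$ by $n$, and put

$$\hat A=\begin{pmatrix}A-\frac\delta2|A|\\-A-\frac\delta2|A|\end{pmatrix},\quad
\hat b=\begin{pmatrix}b+\frac\delta2|b|\\-b+\frac\delta2|b|\end{pmatrix},\quad
M=\begin{pmatrix}0&\hat A^T\\-\hat A&0\end{pmatrix},\quad
Q=\begin{pmatrix}-c\\\hat b\end{pmatrix}.$$

Suppose first that (1) is strongly solvable. Then $Ax=b$ for some $x\ge0$. Write $\underline A,\bar A$ and so on for the ends of the intervals. By [1, Theorem 3], the problem $\max\{\bar c^Tx\mid\underline Ax\le\bar b,\ \bar Ax\ge\underline b,\ x\ge0\}$ has a finite optimum. Its dual is therefore feasible, so there are $y^1,y^2\ge0$ with

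$$A^T(y^1-y^2)-c\ge\delta\big(|A|^T(y^1+y^2)+|c|\big). \tag{14}$$

Consequently $z=(x,y^1,y^2)$ is a nonnegative solution of

$$Mz+Q-(\delta/4)(|M|z+|Q|)\ge0. \tag{15}$$

The algorithm applies Theorem 2 to (15) with $\eta=\delta/16$. If (15) is reported unsolvable, we have established (ii). Otherwise we obtain $\bar z\ge0$ with $M\bar z+Q\ge(\delta/8)|M|\bar z$. Let $\alpha$ be the largest power of two with $(1+3\alpha)^{2m+n}\le1+\delta/8$, and apply Theorem 3 with $\mu=\alpha/2$.

We obtain nonnegative floating-point vectors $x,y^1,y^2$ satisfying

$$A^1x\le b^1,\qquad A^2x\ge b^2,\qquad(A^1)^Ty^1-(A^2)^Ty^2\ge c',\qquad c'^Tx=(b^1)^Ty^1-(b^2)^Ty^2 \tag{16}$$

for certain data with $A^1\le A\le A^2$ and $b^2\le b\le b^1$. All these data are within relative distance $3\delta/4$ of $A,b,c$.

Put $y=y^1-y^2$ and choose the $i$-th row of $(A',b')$ as follows.

- If $y_i>0$, take the row of $(A^1,b^1)$. It is tight at $x$ by complementary slackness.
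- If $y_i<0$, take the row of $(A^2,b^2)$. It is tight for the same reason.
- If $y_i=0$, take a convex combination of the two rows that is tight at $x$. One exists by (16).

Then $A'x=b'$. Since $A^1\le A'\le A^2$ and $b^2\le b'\le b^1$, the relations (16) give $A'^Ty\ge c'$ and $b'^Ty\le c'^Tx$. The last inequality is an equality by weak duality.

Finally, choose floating-point numbers $\tilde y_i$ with $y_i=\sigma_i\tilde y_i$ and $|\sigma_i-1|\le\delta/8$, and multiply the $i$-th row of $(A',b')$ by $\sigma_i$. The new data still lie in (2), and $x,\tilde y$ satisfy (i), Q.E.D.

**Note:** The algorithm computes $x$ and $y$, but not $A',b',c'$, which need not have a short floating-point form. It may answer (ii) even when the given problem has an optimum, provided that some other problem from (2) has none. If (1) is strongly solvable and all optimal solutions of all problems from (2) have the same support, the algorithm finds the optimal support of the given problem exactly.

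**Note:** Rohn's test of strong solvability also becomes available for floating-point data, up to a small change of the radius. Put $\delta'=\delta+\delta^2$. Apply Theorem 2, with $\eta=\delta^2/2$, to (14) with $\delta'$ in place of $\delta$, and to the $2^m$ systems

$$\sigma_i(Ax-b)_i\ge\delta'(|A|x+|b|)_i\quad(i=1,\dots,m),\qquad\sigma\in\{-1,1\}^m.$$

If one of them is unsolvable, then (1) is not strongly solvable for the radius $\delta'$. Otherwise all are solvable with $\delta$ in place of $\delta'$, and (1) is strongly solvable for the radius $\delta$. Indeed, (14) makes every dual problem feasible. If $A'^Ty\ge0$ for a subsystem $A'x=b'$, choose $\sigma$ with $\sigma_iy_i\le0$ for all $i$. The corresponding solution $x$ satisfies $y^T(A'x-b')\le0$, so $b'^Ty\ge0$. By the Farkas theorem the subsystem is feasible, as in [1, Theorem 1].

**Note:** With $\delta=0$ the feasibility question contains Edmonds' problem, for which we know of no deterministic polynomial algorithm. That problem asks whether $\det(M_0+\sum_lz_lM_l)$ vanishes identically, for given integer $n$ by $n$ matrices $M_l$. Substitute $z_l=t^{(n+1)^{l-1}}$, where the power of two $t$ exceeds one plus the modulus of every coefficient of the determinant. These are floating-point numbers of polynomial length, and a nonzero determinant remains nonzero. The linear equations $X_l=z_lX$, $M_0X+\sum_lM_lX_l=I$ are then solvable exactly when the determinant is not identically zero.
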